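\documentclass[10pt,journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,caption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mF}{\bm{F}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mO}{\bm{\varOmega}}
\newcommand{\va}{\bm{\alpha}}
\newcommand{\vb}{\bm{\beta}}
\newcommand{\vd}{\bm{d}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vm}{\bm{m}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\xh}{\hat{\bm{x}}}
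\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\spn}{span}

\title{Sparse Approximation and Recovery at Arbitrary Coherence under Total Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that total positivity can take the place of incoherence for sparse vectors with arbitrary signs. Consider any dictionary of $n$ atoms with a totally nonnegative Gram matrix. A polynomial time variant of orthogonal least squares attains the best $k$-term squared error of any signal $\vy$, up to $\epsilon\|\vy\|^2$, with $O(k^3\log n\log(1/\epsilon))$ atoms. The bound does not depend on the coherence or on the restricted eigenvalues of the dictionary. The same order of Gaussian measurements suffices to recover $k$-sparse signals in the dictionary, up to the noise level and a relative error $\epsilon$. We also treat noiseless measurements by any $m\times n$ matrix with positive maximal minors. If $m$ and $n-m$ are at least $72k^3$, a randomized algorithm recovers every $k$-sparse vector exactly in expected polynomial time.
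\end{abstract}

\section{Introduction}\label{sec:intro}
This work concerns the estimation of a signal $\vx\in\RR^d$ from
\begin{equation}\label{eq:model}
\vy=\mM\vx+\vw,\qquad \vx=\mD\va,\quad \|\va\|_0\le k,
\end{equation}
where $\mM\in\RR^{m\times d}$ is a measurement matrix, $\vw$ is noise, and the columns (atoms) of the dictionary $\mD\in\RR^{d\times n}$ may be arbitrarily close to one another. The choice $\mM=\mI$ gives the problem of sparse approximation.

\subsection{The synthesis model with coherent dictionaries}
Orthogonal least squares (OLS) repeatedly adds the atom that leaves the least residual. Leibovitz and Giryes \cite{LG} equipped it with replacement steps and obtained the algorithms OLSR and IOLSR. They found empirically that these cope well with correlated atoms, and suggested that least-residual selection is suited to highly coherent dictionaries. Their recovery theorem, however, assumes the restricted isometry property (RIP) with $\delta_{2k}\le 0.445$, which excludes such dictionaries.

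Other guarantees for greedy selection depend on the conditioning of the atoms as well \cite{Natarajan,DK11}. Axiotis and Sviridenko \cite{AS} approach the best $k$-term error with a number of atoms proportional to $k$ times the restricted condition number. Under a complexity hypothesis, this dependence cannot be improved by a power \cite{LMW}; see also \cite{FKT}. A guarantee that ignores conditioning must therefore use some structure of the dictionary.

Signal space methods ask only that $\mM$ preserve the norms of sparse signals \cite{CENR}.

\begin{df}[$\mD$-RIP]\label{def:drip}
The matrix $\mM$ has the $\mD$-RIP of order $K$ with ratio $\kappa=\lambda_+/\lambda_-$ if $\lambda_->0$ and
\begin{equation}\label{eq:drip}
\lambda_-\|\vv\|^2\le\|\mM\vv\|^2\le\lambda_+\|\vv\|^2
\end{equation}
for every combination $\vv$ of at most $K$ atoms.
\end{df}

The identity has ratio $1$, and a Gaussian matrix with $O(K\log n)$ rows has a bounded ratio with high probability, whatever $\mD$ is. Yet the greedy algorithms for this setting \cite{DNW,GN} need a subroutine that finds near-optimal sparse approximations in $\mD$. Providing one for coherent dictionaries is posed as an open problem in \cite{DNW}.

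\subsection{Total positivity}
A matrix is \emph{totally nonnegative} (TN) if all its minors are nonnegative, and \emph{totally positive} (TP) if they are all positive \cite{Karlin,Pinkus}.

\begin{df}[TN dictionary]\label{def:tn}
We call $\mD$ a TN dictionary if its Gram matrix $\mD^T\mD$ is TN, possibly after negating some atoms.
\end{df}

By the Cauchy--Binet formula, every TN matrix is a TN dictionary. This covers many of the standard coherent examples \cite{Karlin}. With arbitrary increasing sample points $t_i$ and parameters $s_j$, it includes Gaussian pulses $e^{-(t_i-s_j)^2}$, real exponentials $e^{t_is_j}$, truncated powers $(t_i-s_j)_+^r$, B-splines, and Cauchy kernels $1/(t_i+s_j)$ with positive arguments. It also includes convolution with any positive filter whose zeros are real. The coherence experiment of \cite{LG}, in which each atom is repeatedly mixed with its successor, multiplies a Gaussian matrix by such a convolution matrix (when there is no wrap-around).

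For measurement matrices we use a related notion.

\begin{df}[Chebyshev matrix]\label{def:cheb}
An $m\times n$ matrix with $m\le n$ is a Chebyshev matrix if all its $m\times m$ minors are positive.
\end{df}

These are the Chebyshev systems on a finite set \cite{KS}. They include the TP matrices and the sampled trigonometric systems.

For \emph{nonnegative} coefficients, it is well known that the Chebyshev property allows recovery by linear programming without any separation of the atoms \cite{KS,DT,SRR,ETTTT}. With signs, the convex theory assumes separation \cite{CF}. The known ways around it use further structure. Prony's method and its extensions use an algebraic recurrence \cite{PP}. The algorithms of \cite{CKPS,CCSW} are specific to Fourier atoms. Dynamic programming \cite{DK08} and preconditioning \cite{KKMR21} apply when, for instance, the Gram matrix comes from a Markov structure with small separators. To the best of our knowledge, no efficient method with a conditioning-free guarantee is known for signed coefficients in general TN dictionaries or Chebyshev matrices.

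\subsection{Paper contribution}
We give such a method for each of the two classes.

Our first algorithm is OLS with a lookahead. Each index $s$ is given a set $N(s)$ of $O(k^2\log n)$ atoms, which does not depend on the signal. For every TN dictionary and every support $S$ of size at most $k$ we prove that
\begin{equation}\label{eq:main}
P_S\preceq\sum_{s\in S}P_{N(s)},
\end{equation}
where $P_T$ is the orthogonal projection onto the span of the atoms in $T$. For an orthonormal basis this is an equality with $N(s)=\{s\}$. Here it holds, with constant one, at any coherence. As a result, $\lceil k\ln(1/\epsilon)\rceil$ least-residual steps over the sets $N(s)$ reach the best $k$-term squared error up to $\epsilon\|\vy\|^2$ (Theorem~\ref{thm:approx} with $\mM=\mI$). A variant needs $O(k^4\log(1/\epsilon))$ atoms, regardless of $n$ (Theorem~\ref{thm:pairs}). Both extend to measurements with the $\mD$-RIP. Some lookahead is needed, since OLS, OLSR and IOLSR can fail on a 2-sparse signal in a TN dictionary even when they may use nearly all the atoms (Lemma~\ref{lem:example}).

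Our second algorithm treats noiseless measurements by a Chebyshev matrix. It recovers any signed $k$-sparse vector exactly when $\min(m,n-m)\ge72k^3$ (Theorem~\ref{thm:exact}). Thus, in the noiseless case, the algebra behind Prony's method can be dispensed with at the price of polynomially more measurements.

The closest earlier ideas are the following. The recursive use of separators resembles the preconditioner of \cite{KKMR21}, and enlarging a dictionary so that each sparse signal correlates with one of its elements is the theme of \cite{KKMR23}. A TN dictionary need not have any small exact separator. The new point is that every sufficiently large block of consecutive atoms acts as a separator \emph{for sparse signals}. Our sign counts adapt the Wronskian method for bounding real zeros \cite{VP,KPT}, and the passage from \eqref{eq:main} to a greedy guarantee follows \cite{DK11}.

\subsection{Organization}
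Section~\ref{sec:alg} introduces the algorithm for TN dictionaries, and Section~\ref{sec:theory} proves its guarantees. Section~\ref{sec:exact} treats exact recovery with Chebyshev matrices and draws a consequence for the analysis model. Section~\ref{sec:conc} discusses what remains open.

\subsection{Notation}
Bold letters are vectors and matrices, $\|\cdot\|$ is the $\ell_2$ norm, and $\ve_i$ is a standard basis vector. The columns of $\mD$ and $\mM$ are $\vd_i$ and $\vm_i$. For an index set $T$, the matrix $\mD_T$ lists its columns in increasing order, $P_T$ projects onto their span, and $R_T=\mI-P_T$. The submatrix of $\mG$ with rows $U$ and columns $V$ is $\mG[U,V]$. We write $U<V$ if each element of $U$ is smaller than each element of $V$. Finally,
$$E(T)=\min_{\vb}\|\vy-\mM\mD_T\vb\|^2,\qquad E^*=\min_{|S|\le k}E(S).$$
Atoms need not be normalized, nonzero or linearly independent.

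\section{A least-residual technique for TN dictionaries}\label{sec:alg}
\subsection{Preliminaries}
The proofs of the three lemmas in this subsection are in the Appendix. The first is a standard consequence of Sylvester's identity. It shows that the deflation performed by OLS stays within our class.

\begin{lemma}[Deflation]\label{lem:deflate}
If $\mD$ is a TN dictionary, then so is $R_T\mD$ for every $T$.
\end{lemma}

The second is a discrete form of Rolle's theorem. For a finite sequence $f$ with nonzero entries, let $\pi(f)$ be the number of indices $l$ with $f_lf_{l+1}>0$. Thus $\pi(f)=0$ means that $f$ alternates in sign.

\begin{lemma}[Elimination step]\label{lem:rolle}
Let $h_0,\dots,h_\ell$ and $g_0,\dots,g_\ell$ be nonzero, where $\ell\ge1$ and $g_l\ne g_{l+1}$ for all $l$. Suppose that the numbers
\begin{equation}\label{eq:neville}
h'_l=\frac{g_lh_{l+1}-g_{l+1}h_l}{g_l-g_{l+1}},\qquad 0\le l<\ell,
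\end{equation}
are nonzero. Then $\pi(h)\le\pi(h')+2\pi(g)+1$.
\end{lemma}

The third explains why we do not select single atoms.

\begin{lemma}[Single atoms do not suffice]\label{lem:example}
For every $n\ge4$ there are an $n\times n$ TN matrix $\mD$ and a unit vector $\vy$, which is a combination of two atoms, with the following property. For $\mM=\mI$ and any target cardinality up to $n-3$, each of OLS, OLSR and IOLSR returns a support with $E(T)>3/4$.
\end{lemma}

\subsection{Proposed algorithm}
Throughout Sections~\ref{sec:alg} and \ref{sec:theory} we set
$$L=\lceil k^2/2\rceil,\qquad H=\lceil\log_2(n+1)\rceil .$$

\subsubsection{Blocks}
Let $T$ be a set of selected atoms, $I$ an interval of indices, and $c\in I$. The procedure $\mathrm{block}(T,I,c)$ starts with $C=\emptyset$ and scans $c,c+1,\dots$ within $I$. It adds an index to $C$ whenever its atom is outside the span of $\mD_{T\cup C}$. It stops when $|C|=L$ or when $I$ is exhausted, and returns $C$ and the scanned interval $J$. Hence $\mD_{T\cup C}$ and $\mD_{T\cup J}$ have the same span.

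\subsubsection{Tree orthogonal least squares (TOLS)}
We place a block at the middle of $\{1,\dots,n\}$ and recurse on the indices to its left and to its right. The scanned intervals form a binary tree and partition the indices. The set $N(s)$ is the union of the sets $C$ on the path from the root to the node that scanned $s$. Each recursive call at least halves the interval, so $|N(s)|\le LH$. TOLS adds the set $N(s)$ that leaves the least residual, and then rebuilds the tree. The details appear in Algorithm~\ref{alg:tols}.

\begin{table}[t]
\caption{Tree Orthogonal Least Squares (TOLS)}
\label{alg:tols}
\centering
\begin{tabular}{l}
\toprule
Input: $\mD$, $\mM$, $\vy$, sparsity $k$, number of iterations $\tau$\\
Output: support $T$ and estimate $\xh$\\
\midrule
$T\leftarrow\emptyset$\\
\textbf{repeat} $\tau$ times\\
\quad $\mathrm{tree}(T,\{1,\dots,n\},\emptyset)$\\
\quad $s\leftarrow\arg\min_s E(T\cup N(s))$\\
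\quad $T\leftarrow T\cup N(s)$\\
\textbf{return} $T$, $\xh=\mD_T(\mM\mD_T)^\dagger\vy$\\
\midrule
\textbf{procedure} $\mathrm{tree}(T,I,W)$\\
\quad \textbf{if} $I=\emptyset$ \textbf{return}\\
\quad $c\leftarrow$ element number $\lceil|I|/2\rceil$ of $I$\\
\quad $(C,J)\leftarrow\mathrm{block}(T\cup W,I,c)$\\
\quad $N(s)\leftarrow W\cup C$ for all $s\in J$\\
\quad $\mathrm{tree}(T,\{i\in I:i<c\},W\cup C)$\\
\quad $\mathrm{tree}(T,\{i\in I:i>\max J\},W\cup C)$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{TOLS properties}
An iteration consists of at most $n$ rank tests and $n$ least squares problems. Each is posed on a submatrix of $\mD$ or $\mM\mD$. For rational data, TOLS therefore runs in time polynomial in $\tau$ and in the bit length of the input. The tree depends only on $\mD$, $k$ and $T$.

\section{Theoretical performance guarantees}\label{sec:theory}
Take two sparse signals that lie on opposite sides of a block. They may be almost opposite vectors, so that their sum is much smaller than either one. This cancellation is what makes the restricted eigenvalues small. The next lemma shows that it cannot persist while the atoms of the block are projected out one by one.

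\begin{lemma}[Cancellation does not persist]\label{lem:cross}
Let $\mD$ be a TN dictionary. Let $U<C<V$ be index sets with $|U|=a\ge1$, $|V|=b\ge1$ and
$$|C|=\ell\ge 2ab-a-b+1 .$$
Assume that the atoms in $C$ are linearly independent, and let $C_l$ consist of the first $l$ elements of $C$. For any $\vz_-\in\spn\mD_U$ and $\vz_+\in\spn\mD_V$ there is an $l\in\{0,\dots,\ell\}$ such that
\begin{equation}\label{eq:cross}
\ip{R_{C_l}\vz_-,R_{C_l}\vz_+}\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Negating atoms changes no span, so we may assume that $\mG=\mD^T\mD$ is TN. Write $\vz_-=\mD\va$ and $\vz_+=\mD\vb$, with $\va$ supported on $U=\{u_1,\dots,u_a\}$ and $\vb$ supported on $V=\{v_1,\dots,v_b\}$. Let $U_i$ and $V_j$ be the first $i$ and $j$ elements of these sets.

For $0\le i<a$, $0\le j<b$ and $0\le l\le\ell-i-j$, define the Schur complement
\begin{equation}\label{eq:schur}
\mF_{ij}^l=\mG-\mG[:,Y]\,\mG[X,Y]^{-1}\mG[X,:],
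\end{equation}
where $X=U_i\cup C_{l+j}$ and $Y=C_{l+i}\cup V_j$. The range of $l$ is nonempty because $\ell\ge a+b-1$. For $i=j=0$ the inverse exists, and the left side of \eqref{eq:cross} is $\va^T\mF_{00}^l\vb$.

Assume by contradiction that these $\ell+1$ numbers are all negative. They depend continuously on $\mG$, $\va$ and $\vb$. Every TN matrix is a limit of TP matrices \cite{Whitney}, so we may replace $\mG$ by a TP matrix and keep them negative. Symmetry of $\mG$ is not used below. All the matrices \eqref{eq:schur} are now well defined.

\emph{Single atoms alternate.} The rows $U_i$ and the columns $V_j$ of $\mF_{ij}^l$ vanish. For $u\in U\setminus U_i$ and $v\in V\setminus V_j$,
$$\mF_{ij}^l(u,v)=\pm\frac{\det\mG[X\cup u,Y\cup v]}{\det\mG[X,Y]} .$$
The sign is $-1$ raised to the number of elements of $X$ above $u$ plus the number of elements of $Y$ above $v$. The first number is $l$ plus a constant, and the second does not depend on $l$. Hence
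\begin{equation}\label{eq:alt}
l\mapsto\mF_{ij}^l(u,v)\ \text{ strictly alternates in sign.}
\end{equation}
By \eqref{eq:alt}, the entries of all the sequences used below, and the differences of their consecutive entries, are nonzero polynomials in the coefficients of $\va$ and $\vb$. After a further small perturbation of these coefficients, none of them vanishes.

\emph{Eliminating one atom.} Let $h_l=\va^T\mF_{ij}^l\vb$. We claim that if $j+1<b$, then
\begin{equation}\label{eq:right}
\va^T\mF_{i,j+1}^l\vb=h'_l\quad\text{for}\quad g_l=\va^T\mF_{ij}^l\ve_{v_{j+1}},
\end{equation}
with $h'$ as in \eqref{eq:neville}. Put $\mF=\mF_{ij}^l$ and $v=v_{j+1}$. Let $c$ and $c'$ be elements number $l+j+1$ and $l+i+1$ of $C$. The matrix $\mF_{ij}^{l+1}$ is obtained from $\mF$ by one step of Gaussian elimination with pivot $(c,c')$. So, with $\omega=\va^T\mF\ve_{c'}/\mF(c,c')$,
$$h_l-h_{l+1}=\omega\,\ve_c^T\mF\vb,\qquad g_l-g_{l+1}=\omega\,\mF(c,v).$$
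The matrix $\mF_{i,j+1}^l$ is obtained from $\mF$ with pivot $(c,v)$. Therefore
$$\va^T\mF_{i,j+1}^l\vb=h_l-g_l\frac{\ve_c^T\mF\vb}{\mF(c,v)}=h_l-g_l\frac{h_l-h_{l+1}}{g_l-g_{l+1}},$$
which is \eqref{eq:right}. Exchanging rows and columns, if $i+1<a$ then
\begin{equation}\label{eq:left}
\va^T\mF_{i+1,j}^l\vb=h'_l\quad\text{for}\quad g_l=\ve_{u_{i+1}}^T\mF_{ij}^l\vb .
\end{equation}

\emph{Counting.} Fix $j$ and $v\in V\setminus V_j$, and apply \eqref{eq:left} with $\ve_v$ in place of $\vb$, for $i=0,\dots,a-2$. Each time $\pi(g)=0$ by \eqref{eq:alt}. The final sequence is a nonzero multiple of $\mF_{a-1,j}^l(u_a,v)$, which also alternates. Lemma~\ref{lem:rolle} gives
\begin{equation}\label{eq:onesided}
\pi\big((\va^T\mF_{0j}^l\ve_v)_l\big)\le a-1 .
\end{equation}
Now apply \eqref{eq:right} with $i=0$, for $j=0,\dots,b-2$. Each time $\pi(g)\le a-1$ by \eqref{eq:onesided}. The final sequence is a nonzero multiple of $\va^T\mF_{0,b-1}^l\ve_{v_b}$, to which \eqref{eq:onesided} applies too. Thus
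$$\pi\big((\va^T\mF_{00}^l\vb)_l\big)\le(a-1)+(b-1)(2a-1)=2ab-a-b .$$
A negative sequence of length $\ell+1$ has $\pi=\ell$, which exceeds this bound.
\end{proof}

It follows that a sparse signal can be cut at a block with no increase in energy.

\begin{lemma}[Splitting]\label{lem:split}
Let $\mD$ be a TN dictionary, $|S|\le k$, and $J$ an interval of indices. Let $S_-$, $S_0$ and $S_+$ be the parts of $S$ to the left of, inside, and to the right of $J$. Assume that $\operatorname{rank}\mD_J\ge L$ or that $S_+=\emptyset$. Let $\vz=\vz_-+\vz_0+\vz_+$, where the three terms are combinations of the atoms in $S_-$, $S_0$ and $S_+$. Then $\vz=\vu+\vu'$, where
$$R_J\vu=R_J\vz_-,\quad R_J\vu'=R_J\vz_+,\quad \|\vu\|^2+\|\vu'\|^2\le\|\vz\|^2 .$$
Moreover, $\vu=\bm 0$ if $S_-=\emptyset$, and $\vu'=\bm 0$ if $S=S_-$.
\end{lemma}

\begin{proof}
We first find a set $W$ with $S_0\subseteq W\subseteq J$ and $\ip{R_W\vz_-,R_W\vz_+}\ge0$. If $S_-$ or $S_+$ is empty, take $W=S_0$. Otherwise let $a=|S_-|$ and $b=|S_+|$. The dictionary $R_{S_0}\mD$ is TN by Lemma~\ref{lem:deflate}. Its atoms in $J$ have rank at least
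$$L-|S_0|\ge\frac{(a+b+|S_0|)^2}{2}-|S_0|\ge\frac{(a+b)^2}{2}\ge 2ab .$$
Choose $2ab$ independent ones as $C$, apply Lemma~\ref{lem:cross} to this dictionary, and take $W=S_0\cup C_l$.

Now set $\vu=R_W\vz_-$ and $\vu'=R_W\vz_++P_W\vz$. Their sum is $\vz$ because $R_W\vz_0=\bm 0$. Also $\ip{\vu,\vu'}=\ip{R_W\vz_-,R_W\vz_+}\ge0$, which gives the inequality. The remaining claims are immediate.
\end{proof}

Since the lemma loses no constant factor, we may apply it at every level of the tree.

\begin{theorem}[Decomposition]\label{thm:decomp}
Let $\mD$ be a TN dictionary, let $T$ be any set of atoms, and let $N(\cdot)$ be computed by $\mathrm{tree}(T,\{1,\dots,n\},\emptyset)$. If $|S|\le k$, then every $\vz\in\spn R_T\mD_S$ can be written as
\begin{equation}\label{eq:decomp}
\vz=\sum_{s\in S}\vu_s,\qquad \sum_{s\in S}\|\vu_s\|^2\le\|\vz\|^2,
\end{equation}
with $\vu_s\in\spn R_T\mD_{N(s)}$.
\end{theorem}

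\begin{proof}
We prove the claim for $\mathrm{tree}(T,I,\emptyset)$ and $S\subseteq I$, by induction on $|I|$. It is trivial for $S=\emptyset$. By Lemma~\ref{lem:deflate} we may replace $\mD$ by $R_T\mD$ and assume that $T=\emptyset$.

Let $(C,J)$ be the root block, so $P_C=P_J$. Either $\operatorname{rank}\mD_J=L$, or $J$ reaches the end of $I$ and $S_+=\emptyset$. Lemma~\ref{lem:split} gives $\vz=\vu+\vu'$ with
$$\vu=P_C\vu+R_C\vz_-,\qquad \vu'=P_C\vu'+R_C\vz_+ .$$
The two subtrees are the trees built with $T=C$ on the indices to the left and to the right of $J$. By induction,
$$R_C\vz_\pm=\sum_{s\in S_\pm}\vv_s,\qquad \sum_{s\in S_\pm}\|\vv_s\|^2\le\|R_C\vz_\pm\|^2,$$
where $\vv_s\in\spn R_C\mD_{N(s)}$. Since $C\subseteq N(s)$, the vector $\vv_s$ lies in $\spn\mD_{N(s)}$. It is orthogonal to $\spn\mD_C$. Put $\vv_s=\bm 0$ for $s\in S_0$.

To obtain the $\vu_s$, add $P_C\vu$ to one $\vv_s$ with $s\in S_-$, and add $P_C\vu'$ to one $\vv_s$ with $s\in S\setminus S_-$. If either set is empty, the vector to be added is zero. By orthogonality,
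\begin{align*}
\sum_s\|\vu_s\|^2&=\|P_C\vu\|^2+\|P_C\vu'\|^2+\sum_s\|\vv_s\|^2\\
&\le\|\vu\|^2+\|\vu'\|^2\le\|\vz\|^2 .\qedhere
\end{align*}
\end{proof}

For $T=\emptyset$ and $\vz=P_S\vr$, \eqref{eq:decomp} and the Cauchy--Schwarz inequality give
$$\|\vz\|^2=\sum_s\ip{P_{N(s)}\vr,\vu_s}\le\Big(\sum_s\|P_{N(s)}\vr\|^2\Big)^{1/2}\|\vz\| .$$
This proves \eqref{eq:main}. We now turn to the algorithm.

\begin{theorem}[Coherence-free approximation]\label{thm:approx}
Let $\mD$ be a TN dictionary, and let $\mM$ have the $\mD$-RIP of order $\tau LH+k$ with ratio $\kappa$. For every $\vy$, the output of TOLS after $\tau$ iterations satisfies $|T|\le\tau LH$ and
\begin{equation}\label{eq:approx}
E(T)\le E^*+e^{-\tau/(\kappa k)}\big(\|\vy\|^2-E^*\big).
\end{equation}
In particular, for $\mM=\mI$ and $0<\epsilon\le1/2$, TOLS reaches $E(T)\le E^*+\epsilon\|\vy\|^2$ with $O(k^3\log(n+1)\log(1/\epsilon))$ atoms.
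\end{theorem}

\begin{proof}
Let $S$ attain $E^*$, and let $T$ be the support at the start of an iteration. Let $\vr$ be the component of $\vy$ orthogonal to $\spn\mM\mD_T$, and let $\vp$ be the projection of $\vr$ onto $\spn\mM\mD_{T\cup S}$. Then
\begin{equation}\label{eq:p}
\|\vp\|^2=E(T)-E(T\cup S)\ge E(T)-E^* .
\end{equation}
Write $\vp=\mM\vv$ with $\vv\in\spn\mD_{T\cup S}$, and put $\vz=R_T\vv$. This vector lies in $\spn R_T\mD_S$. Since $\vr$ is orthogonal to $\mM(\vv-\vz)$, and by \eqref{eq:drip},
\begin{equation}\label{eq:pz}
\|\vp\|^2=\ip{\vr,\mM\vz},\qquad \lambda_-\|\vz\|^2\le\lambda_-\|\vv\|^2\le\|\vp\|^2 .
\end{equation}

Decompose $\vz$ as in \eqref{eq:decomp}. The gain $\Delta_s=E(T)-E(T\cup N(s))$ is the squared norm of the projection of $\vr$ onto $\spn\mM\mD_{T\cup N(s)}$. This span contains $\mM\vu_s$. Hence
\begin{align*}
\|\vp\|^2=\sum_{s\in S}\ip{\vr,\mM\vu_s}&\le\sum_{s\in S}\sqrt{\lambda_+\Delta_s}\,\|\vu_s\|\\
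&\le\Big(\kappa\sum_{s\in S}\Delta_s\Big)^{1/2}\|\vp\| .
\end{align*}
So the largest gain is at least $\|\vp\|^2/(\kappa k)$. By \eqref{eq:p}, the new value of $E-E^*$ is at most $1-1/(\kappa k)$ times the old one. Iterating proves \eqref{eq:approx}.
\end{proof}

For $\mM=\mI$, the theorem gives both kinds of near-optimality used by signal space methods, with an enlarged support. After $k$ iterations, TOLS captures a fraction $1-1/e$ of the best $k$-term energy. If $E^*>0$, then $E(T)\le(1+\epsilon)E^*$ after $\lceil k\ln(\|\vy\|^2/(\epsilon E^*))\rceil$ iterations. The proof allows any $T$ at the start of an iteration, so replacement steps as in \cite{LG} may be inserted between iterations.

One may also trade the factor $\log n$ for a factor $k$. This is useful when the atoms come from a very fine grid. Let $C(s)$ be the set returned by $\mathrm{block}(T,\{1,\dots,n\},s)$. Consider the variant of TOLS that adds the best union $C(s)\cup C(s')$ over all pairs $s,s'$.

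\begin{theorem}[A bound independent of $n$]\label{thm:pairs}
Let $\mD$ be a TN dictionary, and let $\mM$ have the $\mD$-RIP of order $2\tau L+k$ with ratio $\kappa$. After $\tau$ iterations, this variant satisfies $|T|\le2\tau L$ and
$$E(T)\le E^*+e^{-\tau/(4\kappa k^2)}\big(\|\vy\|^2-E^*\big).$$
\end{theorem}

\begin{proof}
Define $\vr$, $\vp$ and $\vz$ as in the previous proof. We may assume that $S=\{s_1<\dots<s_j\}$ with $1\le j\le k$. Fix an expansion of $\vz$ in the atoms $R_T\vd_{s_i}$. Apply Lemma~\ref{lem:split} to $R_T\mD$ and the block that starts at $s_i$, and call the resulting first vector $\vu_i$. Then $\vu_1=\bm 0$ and $\|\vu_i\|\le\|\vz\|$. Modulo $\spn R_T\mD_{C(s_i)}$, the vector $\vu_i$ equals the sum of the first $i-1$ terms of $\vz$.

Put $\vu_{j+1}=\vz$ and $s_{j+1}=s_j$. Since $R_T\vd_{s_i}\in\spn R_T\mD_{C(s_i)}$, we have
$$\vu_{i+1}-\vu_i\in\spn R_T\mD_{C(s_i)\cup C(s_{i+1})} .$$
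These $j$ differences sum to $\vz$, and each has norm at most $2\|\vz\|$. If $\Delta$ is the largest gain of a pair, \eqref{eq:pz} gives $\|\vp\|^2\le2k\sqrt{\kappa\Delta}\,\|\vp\|$. Thus $\Delta\ge\|\vp\|^2/(4\kappa k^2)$, and we conclude as before.
\end{proof}

Theorem~\ref{thm:approx} also yields a recovery guarantee for \eqref{eq:model}.

\begin{corollary}[Gaussian measurements]\label{cor:gauss}
There are absolute constants $c_0,c_1>0$ for which the following holds. Let $\mD$ be a TN dictionary and $0<\epsilon\le1/2$. Let $\mM$ have independent $\mathcal N(0,1/m)$ entries, where
$$m\ge c_0k^3\log(n+1)\log(1/\epsilon).$$
With probability at least $1-2e^{-c_1m}$, for all $\vx$ and $\vw$ as in \eqref{eq:model}, TOLS with $\tau=\lceil6k\ln(1/\epsilon)\rceil$ returns $\xh$ with
$$\|\xh-\vx\|\le5\|\vw\|+2\epsilon\|\vx\| .$$
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:approx} uses \eqref{eq:drip} only on the spaces $\spn\mD_{T\cup S}$, where $|S|\le k$ and $T$ results from at most $\tau$ choices of a set $N(s)$. This family does not depend on $\mM$. It has at most $(n+1)^{\tau+k}$ members, each of dimension at most $K=\tau LH+k$.

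On a fixed space of this dimension, \eqref{eq:drip} holds with $\lambda_\pm=1\pm\frac12$ except with probability $2e^{c_2K-c_3m}$, for absolute constants $c_2,c_3>0$ \cite[Lemma~5.1]{BDDW}. A union bound gives \eqref{eq:drip} on the whole family, with $\kappa=3$.

As $E^*\le\|\vw\|^2$, \eqref{eq:approx} implies that $\|\vy-\mM\xh\|\le\|\vw\|+\epsilon\|\vy\|$. Therefore
$$\|\mM(\xh-\vx)\|\le3\|\vw\|+\epsilon\sqrt{3/2}\,\|\vx\| .$$
The vector $\xh-\vx$ lies in a space of the family, so the lower bound in \eqref{eq:drip} completes the proof.
\end{proof}

\begin{rmk}\label{rmk:hard}
Finding an optimal support of size exactly $k$ remains NP-hard, by a classical reduction (cf.~\cite{Khachiyan}). Take $\mM=\mI$, the TP matrix with atoms $(1,t_i,\dots,t_i^k)^T$ for increasing positive integers $t_i$, and $\vy=(0,\dots,0,1,\sigma)^T$. For $|S|=k$, the coefficients of $\prod_{i\in S}(t-t_i)$ span the orthogonal complement of $\spn\mD_S$. So $E(S)=0$ exactly when $\sum_{i\in S}t_i=\sigma$, which is the subset sum problem.
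\end{rmk}

\section{Exact recovery with Chebyshev matrices}\label{sec:exact}
The supports above grow with the requested precision. For noiseless data we can recover the sparse vector itself. In this section $\mD=\mI$, the matrix $\mM\in\RR^{m\times n}$ is Chebyshev, and $\vy=\mM\vx$, where $\vx$ has a support $S$ with $|S|\le k$. Any $m$ columns are independent, so $\vx$ is the only $k$-sparse solution when $m\ge2k$.

\subsection{Preliminaries for exact recovery}
For a set $B$ of $m-1$ columns, $\det[\vy,\mM_B]$ is the signed residual of $\vy$ with respect to these columns, up to a positive factor. We follow its sign while the columns of $B$ are replaced one at a time. Call a sequence $f$ \emph{$a$-alternating} if there are indices $l_0<\dots<l_a$ for which the numbers $(-1)^rf_{l_r}$ are all nonnegative or all nonpositive.

\begin{lemma}[Rule of signs for replacements]\label{lem:chain}
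Let $W$, $X=\{p_1,\dots,p_\ell\}$ and $Y=\{q_1,\dots,q_\ell\}$ be disjoint, with $|W|+\ell=m-1$. The elements of $X$ and $Y$ may be listed in any order. For $0\le l\le\ell$ put
$$B_l=W\cup\{q_1,\dots,q_l\}\cup\{p_{l+1},\dots,p_\ell\}.$$
Let $A=S\setminus W$ have $a\ge1$ elements. Assume one of the following:
\begin{enumerate}
\item $X<Y$, the set $A$ avoids $[\min X,\max Y]$, and $\theta=1$;
\item $Y<A<X$ and $\theta=-1$.
\end{enumerate}
Then the sequence $\theta^l\det[\vy,\mM_{B_l}]$ is not $a$-alternating.
\end{lemma}

\begin{proof}
We use induction on $a$. The claim is vacuous if $\ell<a$. Fix $s\in A$. The sign of $\det[\vm_s,\mM_{B_l}]$ is $-1$ raised to the number of elements of $B_l$ below $s$. In both cases this is $\theta^l$ times a constant sign. So it suffices to show that
$$\psi_l=\det[\vy,\mM_{B_l}]\big/\det[\vm_s,\mM_{B_l}]$$
is not $a$-alternating. If $a=1$, then $\psi_l=\vx(s)$ is a nonzero constant, and we are done.

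Let $a>1$, and suppose that $\psi$ is $a$-alternating. Between $l_r$ and $l_{r+1}$, some difference $\psi_{l+1}-\psi_l$ has the weak sign of $\psi_{l_{r+1}}-\psi_{l_r}$. The sequence of differences is therefore $(a-1)$-alternating.

For a given $l$, put $Z=B_l\cap B_{l+1}$, $p=p_{l+1}$ and $q=q_{l+1}$. Write $[i,j]=\det[\vm_i,\vm_j,\mM_Z]$ and $[\vy,j]=\det[\vy,\vm_j,\mM_Z]$. The three-term Pl\"ucker relation gives
\begin{equation}\label{eq:plucker}
\psi_{l+1}-\psi_l=\frac{[\vy,q]}{[s,q]}-\frac{[\vy,p]}{[s,p]}=[\vy,s]\,\frac{[q,p]}{[s,q][s,p]} .
\end{equation}
Let $\xi(i)$ be $-1$ raised to the number of elements of $Z$ below $i$. For $i<j$, the sign of $[i,j]$ is $\xi(i)\xi(j)$. The possible orders are $s<p<q$, $p<q<s$ and $q<s<p$. In each of them the last fraction in \eqref{eq:plucker} is negative. Also $[\vy,s]=\xi(s)\det[\vy,\mM_{Z\cup s}]$, and $\xi(s)$ is $\theta^l$ times a constant sign.

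As $l$ varies, the sets $Z\cup s$ form the chain of the lemma for $W\cup s$, $\{p_2,\dots,p_\ell\}$ and $\{q_1,\dots,q_{\ell-1}\}$. For this chain, $A$ is replaced by $A\setminus s$. We have shown that its sequence is $(a-1)$-alternating, which contradicts the induction hypothesis.
\end{proof}

Many sign changes thus certify that a stretch of columns meets the support. This is analogous to root isolation by Descartes' rule \cite{CA}. The difficulty is to ensure that a certificate exists in one of a prescribed set of stretches.

\subsection{Proposed method}
Set $\ell=6k^2$. The algorithm keeps a set $T$ of retained columns and works in phases. Each phase adds to $T$ at most $6\ell$ columns, among them a new element of $S$.

\subsubsection{Cells and windows}
In a phase, the indices outside $T$ are cut into consecutive \emph{cells} of $2\ell$ indices. The last cell absorbs the remainder. We view the cells as the vertices of a cycle. An \emph{arc} is a path in this cycle with at least one edge, and it includes its two end cells.

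Suppose that $\nu$ cells are marked, where $2\le\nu\le6k$, and number them $1,\dots,\nu$ from left to right. \emph{Window} $j$ is the arc from marked cell $j$ to marked cell $j+1$, with indices taken modulo $\nu$. Only window $\nu$ wraps around the end.

\subsubsection{The sign test}
Fix a set $T'\supseteq T$ of $m-2-\nu\ell$ columns outside the marked cells. For $\bm h\in\{0,\dots,\ell-1\}^\nu$, let $Z(\bm h)$ consist of $T'$ and the first $\ell+h_{j-1}-h_j$ columns of each marked cell $j$, where $h_0=h_\nu$. Then $|Z(\bm h)|=m-2$. Let $B^j(\bm h)$ be $Z(\bm h)$ together with the next column of marked cell $j$. Define
$$\chi^j(\bm h)=\begin{cases}+1&\text{if }\det[\vy,\mM_{B^j(\bm h)}]\ge0,\\-1&\text{otherwise.}\end{cases}$$
Put $\theta_j=1$ for $j<\nu$, and $\theta_\nu=-1$. Window $j$ is \emph{pivotal} at $\bm h$ if $\chi^{j+1}(\bm h)=-\theta_j\chi^j(\bm h)$. It is \emph{certified} at $\bm h$ if it is pivotal at $k$ or more of the $\ell$ points obtained by varying $h_j$ alone.

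\subsubsection{Sign replacement search (SRS)}
Algorithm~\ref{alg:srs} keeps a family of certified arcs and bisects them. Its routine $\mathrm{check}(B)$ tests whether $\vy\in\spn\mM_B$ with at most $k$ nonzero coefficients. If so, it outputs these coefficients and halts. The routine is also called on every set $B^j(\bm h)$ whose sign is evaluated.

\begin{table}[t]
\caption{Sign Replacement Search (SRS)}
\label{alg:srs}
\centering
\begin{tabular}{l}
\toprule
Input: Chebyshev matrix $\mM$, measurement $\vy$, sparsity $k$\\
Output: the $k$-sparse solution of $\mM\vx=\vy$\\
\midrule
$T\leftarrow\emptyset$\\
\textbf{loop}\\
\quad $\mathrm{check}(T)$; form the cells; $\mathcal J\leftarrow\emptyset$\\
\quad \textbf{while} no arc in $\mathcal J$ is a single edge\\
\qquad mark the end cells and a middle cell of each arc in $\mathcal J$\\
\qquad (if $\mathcal J=\emptyset$, mark any two cells)\\
\qquad \textbf{repeat}\\
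\qquad\quad draw $\bm h$ uniformly; $j\leftarrow$ first pivotal window at $\bm h$\\
\qquad \textbf{until} window $j$ is certified at $\bm h$\\
\qquad \textbf{if} window $j$ is half of an arc in $\mathcal J$, delete that arc\\
\qquad add window $j$ to $\mathcal J$\\
\quad \textbf{end while}\\
\quad add to $T$ the two cells of a single-edge arc in $\mathcal J$\\
\textbf{end loop}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Recovery guarantee}
\begin{lemma}[Certificates]\label{lem:cert}
For any marking as above, the following hold.
\begin{enumerate}
\item At every $\bm h$, some window is pivotal.
\item For uniform $\bm h$, the first pivotal window is certified with probability at least $1/k$.
\item If a window is certified and $\mathrm{check}$ has not halted, then one of its cells contains an element of $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
If none of the windows $1,\dots,\nu-1$ is pivotal, then all the signs $\chi^j(\bm h)$ are equal, and window $\nu$ is pivotal. This is the first claim.

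For the second, fix $j$ and all coordinates of $\bm h$ except $h_j$. At most $k-1$ values of $h_j$ make window $j$ pivotal but not certified. A union bound shows that the failure probability is at most $\nu(k-1)/\ell\le1-1/k$.

For the third, again vary only $h_j$. Increasing it by one moves a column from marked cell $j$ to marked cell $j+1$. So the set $B^{j+1}$ at $h_j=l$ equals the set $B^j$ at $h_j=l+1$. These sets form a chain $B_0,\dots,B_\ell$ as in Lemma~\ref{lem:chain}, with $X$ in marked cell $j$, $Y$ in marked cell $j+1$, and $T\subseteq W$. The window is pivotal at $h_j=l$ exactly when the assigned sign of $B_l$, multiplied by $\theta_j^l$, changes between $l$ and $l+1$. If the window is certified, then $\theta_j^l\det[\vy,\mM_{B_l}]$ is $k$-alternating.

If $S\subseteq W$, then $\mathrm{check}(B_l)$ halts. Otherwise $1\le a\le k$. Suppose that no cell of the window meets $S$. The indices spanned by the window belong to its cells or to $T$, so $A=S\setminus W$ avoids them. Then Lemma~\ref{lem:chain} applies, in its first case for $j<\nu$ and in its second for $j=\nu$. This is a contradiction.
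\end{proof}

\begin{theorem}[Exact recovery]\label{thm:exact}
Let $\mM\in\RR^{m\times n}$ be a Chebyshev matrix with $\min(m,n-m)\ge72k^3$. For every $\vx$ with $\|\vx\|_0\le k$, SRS applied to $\vy=\mM\vx$ returns $\vx$ with probability one. In expectation it evaluates $O(k^5\log n)$ determinants and linear systems of order at most $m$. For rational data, its expected running time is polynomial in the bit length of the input.
\end{theorem}

\begin{proof}
Any output of $\mathrm{check}$ is a $k$-sparse solution, so it equals $\vx$. It remains to show that the steps are well defined and to count them.

Consider one phase. Each window is either half of an arc in $\mathcal J$ or shares no edge with these arcs. The arcs in $\mathcal J$ therefore stay edge-disjoint. By Lemma~\ref{lem:cert}, each contains an element of $S\setminus T$. A cell lies in at most two edge-disjoint arcs, so $|\mathcal J|\le2k$ and $\nu\le6k$.

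Each pass through the while loop adds an arc or halves one. Hence a phase has at most $2k(1+\lceil\log_2n\rceil)$ passes. A pass takes at most $k$ draws in expectation, and a draw needs at most $\nu+\ell+1=O(k^2)$ signs.

A completed phase adds at most $6\ell$ columns to $T$, including a new element of $S$. After at most $k$ phases we have $S\subseteq T$ and $|T|\le6\ell k\le m$, so $\mathrm{check}(T)$ halts. This gives the stated count.

Finally, the set $T'$ exists. During a phase, $|T|\le6\ell(k-1)$, and so
$$|T|+\nu\ell\le12k\ell-6\ell\le m-2 .$$
The marked cells contain at most $2\ell(\nu+1)$ columns. At least $m-2-\nu\ell$ columns lie outside them, because $n-m\ge12k\ell\ge(\nu+2)\ell$. The same bound on $n-m$ shows that there are at least two cells.
\end{proof}

\subsection{Extension to the analysis model}
In the analysis model, $\mO\vx$ is sparse for a given operator $\mO\in\RR^{p\times n}$. The least-residual methods of \cite{LG} for this model work with the matrix $\bm L=\bm Q^T\mO^T$, where the columns of $\bm Q$ are a basis of $\ker\mM$. In the next statement $\mM$ itself need not be Chebyshev.

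\begin{corollary}\label{cor:analysis}
Let $\mM\in\RR^{m\times n}$ have full row rank. Assume that $\bm L$ is a Chebyshev matrix and that $\min(n-m,p-n+m)\ge72k^3$. Then every $\vx$ with $\|\mO\vx\|_0\le k$ can be recovered exactly from $\vy=\mM\vx$, in expected polynomial time for rational data.
\end{corollary}

\begin{proof}
Let the $p-n+m$ rows of $\mA$ be a basis of $\ker\bm L$. Up to a common nonzero factor, the maximal minor of $\mA$ on a column set $B$ is $(-1)^{\sum_{i\in B}i}$ times the complementary minor of $\bm L$. So $\mA$ becomes Chebyshev after negating every second column and, if necessary, one row.

Since $\mA\mO\bm Q=\bm 0$ and $\vx-\mM^\dagger\vy\in\ker\mM$, we know the vector $\mA\mO\vx=\mA\mO\mM^\dagger\vy$. Theorem~\ref{thm:exact} recovers $\mO\vx$ from it. As $\bm L$ has full row rank, $\ker\mM\cap\ker\mO=\{\bm 0\}$. Thus $\mO\vx$ and $\vy$ determine $\vx$ through a linear system.
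\end{proof}

\section{Conclusion}\label{sec:conc}
Least-residual selection is provably insensitive to coherence on all TN dictionaries, provided that it looks ahead by suitable groups of atoms. The reason is that the signs of the minors prevent cancellation from persisting across a block. A similar sign count gives exact recovery of signed sparse vectors for all Chebyshev matrices whose rank and corank are at least $72k^3$.

These are worst-case results. We have not tested the algorithms numerically, and we do not claim that the powers of $k$ are optimal. A block size linear in $k$ in Lemma~\ref{lem:cross} would save a factor $k$ in Theorem~\ref{thm:approx}. Our noisy guarantees use a support that grows like $\log(1/\epsilon)$, and Theorem~\ref{thm:exact} does not allow noise. We leave open whether $\mathrm{poly}(k)$ atoms can attain a constant multiple of $E^*$ in polynomial time for every TN dictionary. The overcomplete Fourier dictionary is not TN, so the noisy guarantees do not apply to it.

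\appendix
\subsection{Proof of Lemma~\ref{lem:deflate}}
It suffices to project out one nonzero atom $\vd_t$, and we may assume that $\mG=\mD^T\mD$ is TN. The new Gram matrix $\mG'$ is the Schur complement with pivot $(t,t)$. Its row and column $t$ vanish. For sets $U,V$ of equal size that do not contain $t$,
$$\det\mG'[U,V]=(-1)^{u+v}\,\frac{\det\mG[U\cup t,V\cup t]}{\mG(t,t)},$$
where $u$ and $v$ count the elements of $U$ and $V$ above $t$. Negating all the atoms with index above $t$ removes the sign. \qed

\subsection{Proof of Lemma~\ref{lem:rolle}}
Let $\sigma(f)$ be the number of sign changes of $f$, and let $\partial f$ be its sequence of differences. Products and quotients are entrywise.

At two successive sign changes of $f$, the differences have opposite signs. So $\sigma(\partial f)\ge\sigma(f)-1$. Since $\partial f$ is shorter by one, $\pi(\partial f)\le\pi(f)$ whenever both sequences have no zeros. Comparing signs at consecutive indices also gives
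$$\sigma(f/g)\le\pi(f)+\pi(g),\qquad\pi(f/g)\le\sigma(f)+\pi(g).$$
By \eqref{eq:neville}, $h'=\partial(h/g)/\partial(1/g)$, and neither difference sequence has zeros. Thus
$$\sigma(h')\le\pi(h/g)+\pi(1/g)\le\sigma(h)+2\pi(g).$$
Substituting $\sigma(h)=\ell-\pi(h)$ and $\sigma(h')=\ell-1-\pi(h')$ proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:example}}
Let $r=n-2$ and $\gamma=2^{r+1}$. Define
$$\vd_j=2\ve_j+\ve_{j+1}\ \ (j\le r),\quad\vd_{r+1}=\ve_{r+1}+\gamma\ve_n,\quad\vd_n=\ve_n .$$
The matrix is nonnegative and bidiagonal, hence TN. Normalizing its atoms would not affect the three algorithms. Take $\vy=\ve_{r+1}=\vd_{r+1}-\gamma\vd_n$.

For $0\le t\le r$, let $T_t=\{r-t+1,\dots,r\}$. The residual of $\vy$ on $T_t$ is proportional to $\sum_{i=0}^t(-1/2)^i\ve_{r+1-i}$. Its squared norm is
$$E_t=\Big(\sum_{i=0}^t4^{-i}\Big)^{-1}>3/4 .$$
If $t<r$, adding atom $r-t$ gains $4^{-t-1}E_tE_{t+1}>\frac{9}{16}4^{-r}$. Adding atom $r+1$ gains at most $\gamma^{-2}=\frac14 4^{-r}$. All other atoms are orthogonal to the residual. So OLS moves from $T_t$ to $T_{t+1}$.

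Deleting atom $j$ from $T_t$ leaves the error $E_{r-j}$, because the atoms below $j$ are orthogonal to $\vy$ and to the atoms above $j$. The least contributing atom is therefore the one added last. Consequently IOLSR follows the same path as OLS. OLSR deletes the last atom, finds no better replacement for it, and stops. With a target cardinality $t\le r-1$, all three return $T_t$. \qed

\end{document}
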